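\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathsf{H}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ts}{\mathsf{T}^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\kl}{\operatorname{kl}}

\title{Sharp Sample Complexity for General Average-Reward MDPs\\ without Prior Knowledge}
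\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many calls to a generative model are needed to learn an $\varepsilon$-optimal policy in a general (multichain) average-reward Markov decision process (MDP). With $S$ states, $A$ actions, optimal bias span $\H$, transient time $\B$ and failure probability $\delta$, the minimax number is $\Theta\big(SA\frac{\H+\B}{\varepsilon^2}\log\frac{S}{\delta}\big)$. The upper bound follows from the stronger guarantee $O\big(SA\big(\frac{1+\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\big)\log\frac{S}{\delta}\big)$. Here $\Ts\le\T\le\B$ are the times until the optimal gain stops changing, under an optimal policy and under the worst policy respectively. Both vanish in weakly communicating MDPs. Thus the transient behavior of suboptimal policies costs order $1/\varepsilon$ samples, where the best previous bound charged $1/\varepsilon^2$, and we show that this cost is necessary. Our algorithm samples adaptively and is given none of the complexity parameters. When all state-action pairs must be sampled equally, we prove the same guarantee with $\log(SA/\delta)$, and a lower bound that matches it in every parameter.
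\end{abstract}

\section{Introduction}

Many tasks in reinforcement learning (RL) have no natural end, and a policy is then judged by its long-run reward per step. The basic statistical question for this criterion concerns a finite Markov decision process (MDP) accessed through a generative model \cite{KS98}: how many sampled transitions are needed to find a policy that is $\varepsilon$-optimal from every initial state?

Zurek and Chen \cite{ZC24} answered this question up to logarithmic factors. They proved the bound $\widetilde O(SA\H/\varepsilon^2)$ for weakly communicating MDPs, where $\H$ is the span of the optimal bias. For general MDPs they proved $\widetilde O(SA(\H+\B)/\varepsilon^2)$, where $\B$ bounds the expected time that any deterministic policy spends in transient states. Their algorithm must be told these parameters. In the weakly communicating case, later work removed the prior knowledge \cite{ZC25a} and, separately, the superfluous logarithms \cite{ZC26a}. Whether both can be removed at once was left open in \cite{ZC26a}. We know of no improvement to the bound for general MDPs.

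\medskip\noindent\textbf{Our contributions~~}
We give one algorithm that improves both theorems of \cite{ZC24} and these later bounds. Besides the rewards, its only inputs are a sample budget and a failure probability $\delta$. On every finite MDP it returns an $\varepsilon$-optimal policy once the budget is of order
\begin{equation}\label{eq:intro}
SA\left(\frac{1+\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\right)\log\frac{2S}{\delta}
\end{equation}
(Theorem~\ref{thm:adaptive}). The \emph{settling times} $\Ts\le\T\le\B$ are defined in Section~\ref{sec:setup} and are zero whenever the optimal gain is constant. There are three improvements.

First, the $\varepsilon^{-2}$ term involves only the optimal policy. The worst policy enters at order $\varepsilon^{-1}$. For example, if $\H$ and $\Ts$ are bounded and $\B=1/\varepsilon$, the dependence on $\varepsilon$ falls from $\varepsilon^{-3}$ to $\varepsilon^{-2}$. Theorems~\ref{thm:lower-uniform} and~\ref{thm:lower-adaptive} show that each of the terms $\H/\varepsilon^2$, $\Ts/\varepsilon^2$ and $\T/\varepsilon$ is necessary.

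Second, not knowing the parameters costs only a constant factor. This already holds when all pairs are sampled equally (Theorem~\ref{thm:uniform}), which answers the question from \cite{ZC26a}.

Third, the logarithm in \eqref{eq:intro} does not contain $A$. This goes below the lower bound for nonadaptive sampling in \cite{ZC26a}. It also identifies the minimax complexity of the general class of \cite{ZC24} as $\Theta(SA(\H+\B)\varepsilon^{-2}\log(S/\delta))$ (Corollary~\ref{cor:minimax}).

\subsection{Comparison with related work on average-reward MDPs}

Table~\ref{tab:results} lists the closest results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{llll}
\toprule
Sample complexity & MDPs & Reference & Comments\\
\midrule
$SA\frac{\H}{\varepsilon^2}\log\frac{SA\H}{\delta\varepsilon}$ & w.c. & \cite[Theorem 2]{ZC24} & needs $\H$\\
$SA\frac{\H}{\varepsilon^2}\log^3\frac{SA\H}{\delta\varepsilon}$ & w.c. & \cite{ZC25a} & no prior knowledge\\
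$SA\frac{\H}{\varepsilon^2}\log\frac{SA}{\delta}$ & w.c. & \cite{ZC26a} & needs $\H$\\
$SA\frac{\H+\B}{\varepsilon^2}\log\frac{SA(\H+\B)}{\delta\varepsilon}$ & general & \cite[Theorem 8]{ZC24} & needs $\H+\B$\\
\midrule
$SA\big(\frac{\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\big)\log\frac{SA}{\delta}$ & general & Theorem~\ref{thm:uniform} & no prior knowledge, uniform\\
$SA\big(\frac{\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\big)\log\frac{S}{\delta}$ & general & Theorem~\ref{thm:adaptive} & no prior knowledge, adaptive\\
\midrule
$SA\frac{\H}{\varepsilon^2}\log\frac{1}{\delta}$ & w.c. & \cite{WWY22} & lower bound, adaptive\\
$SA\frac{\H}{\varepsilon^2}\log\frac{SA}{\delta}$ & w.c. & \cite{ZC26a} & lower bound, nonadaptive\\
$SA\big(\frac{\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\big)\log\frac{SA}{\delta}$ & general & Theorem~\ref{thm:lower-uniform} & lower bound, uniform\\
$SA\big(\frac{\H+\Ts}{\varepsilon^2}\log\frac{S}{\delta}+\frac{\T}{\varepsilon}\big)$ & general & Theorem~\ref{thm:lower-adaptive} & lower bound, adaptive\\
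\bottomrule
\end{tabular}
\caption{\textbf{Total samples for an $\varepsilon$-optimal policy}, up to constants, for $\H\ge1$ and small $\delta$. Always $\Ts\le\T\le\B$. In weakly communicating (w.c.) MDPs, $\Ts=\T=0$.}
\label{tab:results}
\end{table}

The reduction to discounted MDPs goes back to \cite{JS21,WWY22}. In \cite{ZC24,ZC26a} the discount factor is computed from the complexity parameters. The method of \cite{ZC25a} selects it from data among $O(\log n)$ candidates, where $n$ is the sample size per pair. As observed in \cite{ZC26a}, combining this selection with their sharp analysis would leave an extra $\log\log n$. We use one discount factor that depends only on the budget, the size of the MDP and $\delta$, so nothing has to be selected.

Recent model-free algorithms \cite{ZC26b,CLZ26} need no prior knowledge and use little memory. They apply to weakly communicating MDPs, and their bounds contain further logarithms or a condition number. These algorithms and that of \cite{ZC25a} can also decide when to stop sampling, whereas our guarantees are for a given budget. For planning in a known multichain MDP, \cite{ZC25b} replaces $\B$ by a gain-dropping time. Proposition~\ref{prop:drop} shows that this replacement fails for sample complexity.

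\subsection{Comparison with related work on estimation and sampling}

Our estimator is a low quantile of block means, analyzed through Feige's inequality \cite{Feige06}. Cassel and Rosenberg \cite{CR26} use this combination to obtain optimism in RL without bonuses. Pessimistic discounted planning without prior knowledge appears in offline average-reward RL in \cite{ZZC25}. To handle the dependence between the estimated value and the data, we use the absorbing-state construction of \cite{AKY20} and the monotonicity of a scalar residual. This is the Bellman residual bracketing idea of \cite{ZC26a}, and Lemma~\ref{lem:sound} is a version of it for quantiles. Our variance estimates follow the total-variance arguments of \cite{AMK13,ZC24}. The new steps are the conversion of a quantile inequality into a multichain gain bound (Lemma~\ref{lem:gain}) and a comparison vector that remains accurate when the horizon is as long as a block (Lemma~\ref{lem:w}).

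For bandits, median elimination removes the factor $\log A$ \cite{EMM06}. In an MDP the ranking of actions at one state depends on the choices at all other states. We therefore adapt Clarkson's random sampling method for linear programs \cite{Clarkson95}, with the counting argument of \cite{GW01}. Two of our three hard families are variants of the four-state instance in \cite{ZC24}.

\section{Problem setup and preliminaries}\label{sec:setup}

An MDP has finite state and action sets $\S,\A$ of sizes $S,A$, known rewards $r(s,a)\in[0,1]$, and unknown transition laws $P_{sa}$, viewed as row vectors. A query to the generative model at a pair $z=(s,a)$ returns an independent draw from $P_z$. Sampling is \emph{uniform} if each pair gets the same predetermined number of queries, and \emph{adaptive} if queries may depend on earlier answers. Let $\Pi$ be the set of deterministic stationary policies. A stationary policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$, and $\E_s^\pi$ denotes expectation for its chain $(S_t)$ started at $s$. Inequalities and scalar functions act on vectors coordinatewise, $\one$ is the all-one vector, and $e_s$ is a coordinate vector.

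\medskip\noindent\textbf{Average-reward criterion~~}
The gain of $\pi$ is $\rho^\pi=\lim_{n}\frac1n\sum_{t<n}P_\pi^tr_\pi$, and its bias $h^\pi$ is the Ces\`aro limit of $\sum_{t<n}P_\pi^t(r_\pi-\rho^\pi)$. We have $P_\pi\rho^\pi=\rho^\pi$. Fix any Blackwell-optimal $\pistar\in\Pi$, that is, a policy optimal for all discount factors close to $1$. Its gain $\rho^\star$ dominates all gains, and we write $h^\star$ for its bias. The multichain optimality equations (\cite{Puterman}; see also \cite[Section 2]{ZC24}) give
\begin{gather}
\rho^\star+h^\star=r_{\pistar}+P_{\pistar}h^\star,\qquad P_{sa}\rho^\star\le\rho^\star(s),\label{eq:bell1}\\
r(s,a)+P_{sa}h^\star\le\rho^\star(s)+h^\star(s)\quad\text{whenever }P_{sa}\rho^\star=\rho^\star(s).\label{eq:bell2}
\end{gather}
A policy is $\varepsilon$-optimal if $\rho^\pi\ge\rho^\star-\varepsilon\one$. The only property of weakly communicating MDPs that we use is that $\rho^\star$ is constant.

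\medskip\noindent\textbf{Complexity parameters~~}
Let $\H=\max_sh^\star(s)-\min_sh^\star(s)$. Let $\B$ be the largest expected time to reach a recurrent state of $P_\pi$, over all $\pi\in\Pi$ and all initial states.

Call $s$ \emph{settled} under $\pi$ if every state $s'$ reachable from $s$ under $P_\pi$ has $\rho^\star(s')=\rho^\star(s)$. Let $\tau^\pi$ be the first time $t\ge0$ at which $S_t$ is settled under $\pi$. The \emph{settling times} are
\[
\Ts=\max_s\E_s^{\pistar}[\tau^{\pistar}],\qquad \T=\max_{\pi\in\Pi}\max_s\E^\pi_s[\tau^\pi].
\]
The chain never leaves the settled states. Every recurrent state is settled. Indeed, if $s$ minimizes $\rho^\star$ over a recurrent class, then by \eqref{eq:bell1} so do all its successors, and hence $\rho^\star$ is constant on the class. Therefore $\Ts\le\T\le\B$. If $\rho^\star$ is constant then $\T=0$, however large $\B$ is.

For numbers $H\ge1$ and $B\ge T\ge1$, let $\mathfrak M(H,T,B)$ be the class of MDPs with $S$ states, $A$ actions, $\H\le H$, $\Ts\le T$ and $\B\le B$. Lower bounds for this class also apply to the larger class in which $\B\le B$ is relaxed to $\T\le B$.

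\section{Main results for uniform sampling}

Samples are grouped into blocks. A \emph{block} at $z$ is a list $X=(X_1,\dots,X_m)$ of $m$ independent draws from $P_z$. Given $m$, set
\[
\gamma=\frac{m}{m+2},\qquad \eta=1-\gamma=\frac2{m+2},\qquad \xi=\frac1{(m+2)^2}.
\]
Each block defines a normalized discounted backup of a vector $v\in\R^\S$:
\begin{equation}\label{eq:q}
q_z(v;X)=\eta\,r(z)+\frac\gamma m\sum_{i=1}^mv(X_i)=\frac{2r(z)+\sum_iv(X_i)}{m+2}.
\end{equation}
Algorithm~\ref{alg:plan} plans with a low quantile of these backups. It accepts a subset $W$ of the pairs, which is needed in Section~\ref{sec:adaptive}. Its loop runs at most $S(m+2)^2$ times, so the running time is polynomial in the sample size.

\begin{algorithm}[H]
\caption{Block-Quantile Planning}\label{alg:plan}
\begin{algorithmic}[1]
\Require Set $W\subseteq\S\times\A$ with at least one pair at each state, integers $m,k\ge1$
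\State Draw $32k$ fresh blocks at each $z\in W$
\State Let $\Qhat_z(v)$ be the $k$th smallest of the $32k$ numbers $q_z(v;X)$
\State $v\gets\one$
\While{some $s$ has $v(s)>\max_{a:(s,a)\in W}\Qhat_{sa}(v)$}
\State $v(s)\gets v(s)-\xi$
\EndWhile
\State \Return $v_W=v$ and a policy with $\pi_W(s)\in\arg\max_{a:(s,a)\in W}\Qhat_{sa}(v)$
\end{algorithmic}
\end{algorithm}

Both upper bounds are stated through the following quantity, whose constants we have not optimized:
\[
\err(m)=21000\sqrt{\frac{1+\H+\Ts}{m}}+\frac{2\T}{m}.
\]

\begin{thm}[Sample Complexity under Uniform Sampling]\label{thm:uniform}
Fix any MDP and $\delta\in(0,1)$. Let $k=\lceil4\log(2SA/\delta)\rceil$ and $n\ge32k$. Run Algorithm~\ref{alg:plan} with $W=\S\times\A$ and $m=\lfloor n/(32k)\rfloor$, which uses at most $n$ samples per pair. With probability at least $1-\delta$, its policy $\pihat$ satisfies $\rho^\star-\rho^{\pihat}\le\err(m)\one$. In particular, for a universal constant $C_1$ and any $\varepsilon\in(0,1]$, this policy is $\varepsilon$-optimal if
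\[
n\ge C_1\left(\frac{1+\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\right)\log\frac{2SA}{\delta}.
\]
\end{thm}

For weakly communicating MDPs the error is $O\big(\sqrt{(1+\H)\log(2SA/\delta)/n}\big)$. When $\H\ge1$ this is the rate that \cite{ZC26a} obtains with knowledge of $\H$.

\begin{proof}[Proof highlights]
With high probability, the output $(v,\pihat)$ has the property that a fresh block at $(s,\pihat(s))$ usually gives a backup of at least $v(s)$. Feige's inequality turns this into
\[
(m+1)(v-P_{\pihat}v)\le2r_{\pihat}-v-\ell,
\]
where $\ell(s)$ is the least value of $v$ at a successor of $s$. No variance of the learned policy appears. Averaging over a recurrent class shows that its gain is at least the minimum of $v$ on the class. Before the chain settles, the same inequality limits the expected decrease of $v$ to $2/m$ per step, which gives the term $\T/m$. It remains to bound $v$ from below. We do so by comparison with a deterministic vector built from $\pistar$ alone, and this is the only source of the square-root term. Appendix~\ref{app:uniform} has the full proof.
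\end{proof}

The bound is sharp in all parameters, even against algorithms that know them.

\begin{thm}[Lower Bound under Uniform Sampling]\label{thm:lower-uniform}
Let $S\ge4$, $A\ge2$, $\varepsilon\in(0,1/80]$ and $\delta\in(0,1/8]$. Suppose an algorithm draws $n$ samples per pair and, on each MDP in $\mathfrak M(H,T,B)$, returns an $\varepsilon$-optimal stationary (possibly randomized) policy with probability at least $1-\delta$. Then, for a universal $c>0$,
\[
n\ge c\left(\frac{H+T}{\varepsilon^2}+\frac B\varepsilon\right)\log\frac{SA}{\delta}.
\]
\end{thm}

Another candidate to replace $\B$ is the gain-dropping time $\T_{\rm drop}$ of \cite{ZC25b}. It is the largest expected number of steps, over policies and initial states, that use a pair with $P_{sa}\rho^\star<\rho^\star(s)$. Such steps occur only before the chain settles, so $\T_{\rm drop}\le\T$. However, a bound of order $SA(1+\H+\T_{\rm drop})/\varepsilon^2$ is false, even with extra logarithms.

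\begin{prop}\label{prop:drop}
For each $\varepsilon\in(0,1/80]$ there are two MDPs with $S=5$, $A=2$, $\H\le2$ and $\T_{\rm drop}=1$ such that any algorithm that is $\varepsilon$-optimal with probability at least $7/8$ on both draws $\Omega(\varepsilon^{-3})$ samples in expectation on one of them.
\end{prop}

\section{Main results for adaptive sampling}\label{sec:adaptive}

The factor $\log A$ in Theorem~\ref{thm:uniform} protects against overestimating any of the $SA$ pairs. Underestimation matters only for the $S$ pairs used by $\pistar$. Algorithm~\ref{alg:adaptive} exploits this asymmetry. It plans on a small working set and examines the other pairs with a cheaper sequential test.

Call a block $X$ at $z=(s,a)$ \emph{low for $v$} if $q_z(v;X)<v(s)+\xi$. Each pair has one stream of \emph{screening blocks}, separate from the blocks drawn by Algorithm~\ref{alg:plan}. Screening blocks are drawn when first needed and are reused in later rounds. A pair \emph{passes the screen at $v$} if, for every $j=k_0,\dots,k$, fewer than $j$ of its first $128j$ screening blocks are low for $v$. These conditions are checked in increasing order of $j$, stopping at the first failure.

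\begin{algorithm}[H]
\caption{Planning with Action Screening}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require Budget $N$, failure probability $\delta$ (return any policy if the budget would be exceeded)
\State $k_0\gets\lceil6\log(28S/\delta)\rceil$ and $m\gets\lfloor N/(4300k_0SA)\rfloor$
\If{$A<(S/\delta)^8$}
\State \Return the policy from Algorithm~\ref{alg:plan} with inputs $\S\times\A$, $m$, $\lceil4\log(2SA/\delta)\rceil$
\EndIf
\State $k\gets\lceil6\log(28S^2A/\delta)\rceil$; let $G_0$ contain one arbitrary pair at each state
\For{$i=1,\dots,S+1$}
\State Form $R_i$ by including each pair independently with probability $A^{-1/2}$
\State $W_i\gets G_{i-1}\cup R_i$; obtain $(v_i,\pi_i)$ from Algorithm~\ref{alg:plan} with inputs $W_i,m,k$
\State $G_i\gets W_i\cup\{z\notin W_i: z\text{ passes the screen at }v_i\}$
\EndFor
\State \Return $\pihat(s)=\pi_{i(s)}(s)$, where $i(s)\in\arg\max_iv_i(s)$
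\end{algorithmic}
\end{algorithm}

\begin{thm}[Sample Complexity under Adaptive Sampling]\label{thm:adaptive}
Fix any MDP, $\delta\in(0,1)$, and $N$ large enough that $m\ge1$. Algorithm~\ref{alg:adaptive} draws at most $N$ samples, and with probability at least $1-\delta$ its policy satisfies $\rho^\star-\rho^{\pihat}\le\err(m)\one$. In particular, for a universal constant $C_2$ and any $\varepsilon\in(0,1]$, this policy is $\varepsilon$-optimal if
\[
N\ge C_2\,SA\left(\frac{1+\H+\Ts}{\varepsilon^2}+\frac{\T}{\varepsilon}\right)\log\frac{2S}{\delta}.
\]
\end{thm}

\begin{proof}[Proof highlights]
If $v_i$ fails to dominate the comparison vector, then some pair of $\pistar$ lies outside $W_i$ and passes the screen. This can happen in at most $S$ rounds. For the cost, the random set $R_i$ ensures that in expectation only $O(S\sqrt A)$ outside pairs are likely to improve $v_i$. Any other pair typically fails the screen after $O(k_0)$ blocks. When $A\ge(S/\delta)^8$, the work on the remaining pairs fits within the same budget. See Appendix~\ref{app:adaptive}.
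\end{proof}

Adaptivity cannot remove the factor $\log S$ from the leading term.

\begin{thm}[Lower Bound under Adaptive Sampling]\label{thm:lower-adaptive}
In the setting of Theorem~\ref{thm:lower-uniform}, suppose instead that the algorithm samples adaptively and draws at most $N$ samples in expectation on each MDP in the class. Then, for a universal $c>0$,
\[
N\ge c\,SA\left(\frac{H+T}{\varepsilon^2}\log\frac S\delta+\frac B\varepsilon\right).
\]
\end{thm}

Taking $T=B$ and using $\Ts\le\T\le\B$ in Theorem~\ref{thm:adaptive} gives the following.

\begin{cor}[Minimax Complexity of General MDPs]\label{cor:minimax}
Let $S\ge4$, $A\ge2$, $H,B\ge1$, $\varepsilon\in(0,1/80]$ and $\delta\in(0,1/8]$. The minimax number of samples needed to learn an $\varepsilon$-optimal stationary policy with probability $1-\delta$, over MDPs with $\H\le H$ and $\B\le B$, is
\[
\Theta\left(SA\,\frac{H+B}{\varepsilon^2}\log\frac S\delta\right).
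\]
\end{cor}

\section{Conclusion}

We have determined the minimax sample complexity of general average-reward MDPs up to constants, for both uniform and adaptive sampling. The algorithms need no complexity parameters, and suboptimal policies affect the cost only at order $1/\varepsilon$. Two logarithmic gaps remain for adaptive sampling on smaller classes. Our lower bound has no logarithm on the term $\T/\varepsilon$. Also, our hard instances are not weakly communicating in general, so for that subclass the correct factor lies between $\log(1/\delta)$ and $\log(S/\delta)$.

\appendix

\section{Proofs for uniform sampling}\label{app:uniform}

We use three standard Chernoff bounds. For a binomial variable $Y$ and an integer $j\ge1$,
\begin{align}
\P(Y<j)&\le e^{-j/4}&&\text{if }\E Y\ge2j,\label{eq:c1}\\
\P(Y\ge j)&\le e^{-j/6}&&\text{if }\E Y\le j/2,\label{eq:c2}\\
\P(Y\ge j)&\le(e/8)^j\le e^{-j}&&\text{if }\E Y\le j/8.\label{eq:c3}
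\end{align}
We write $\P_X$ for probability over one fresh block with everything else held fixed, and $z_s=(s,\pistar(s))$.

\subsection{Technical lemmas}

\begin{lem}[Feige {\cite[Theorem 1]{Feige06}}]\label{lem:feige}
If $Y_1,\dots,Y_m$ are independent and nonnegative, each with mean $1$, then $\P(\sum_iY_i<m+1)\ge1/13$.
\end{lem}

The maps $q_z(\cdot\,;X)$ and $\Qhat_z$ are monotone, send $[0,1]^\S$ into $[0,1]$, and change by $\gamma c$ when $c\one$ is added to the argument. Let $\Gamma=\{1,1-\xi,1-2\xi,\dots\}$, which contains $0$ and is unbounded below. Call $v\in\Gamma^\S$ \emph{feasible for $W$} if
\begin{equation}\label{eq:feas}
v(s)\le\max_{a:(s,a)\in W}\Qhat_{sa}(v)
\end{equation}
holds at every state $s$.

\begin{lem}\label{lem:greatest}
Algorithm~\ref{alg:plan} terminates, $v_W$ is the greatest feasible vector, and $v_W\in[0,1]^\S$. At each $z\in W$, at least $k$ of the $32k$ blocks are low for $v_W$.
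\end{lem}
\begin{proof}
Let $v'$ be feasible. Initially $v\ge v'$. If $v\ge v'$ and $v(s)=v'(s)$, then monotonicity gives \eqref{eq:feas} for $v$ at $s$, so this coordinate is not lowered. Since both vectors lie on the grid, $v\ge v'$ is preserved. The zero vector is feasible, so the loop ends within $S/\xi$ steps, at a feasible vector.

If fewer than $k$ blocks at $(s,a)\in W$ were low, then $v_W(s)+\xi\le\Qhat_{sa}(v_W)\le1$. The vector $v_W+\xi e_s$ would then be feasible, a contradiction.
\end{proof}

Call $(v,\pi)\in[0,1]^\S\times\Pi$ a \emph{certificate} if
\[
\P_X\big(q_{s,\pi(s)}(v;X)<v(s)\big)\le\tfrac1{16}\qquad\text{for all }s.
\]
The next proof adapts the bracketing argument of \cite{ZC26a}.

\begin{lem}\label{lem:sound}
For fixed $W$, the output $(v_W,\pi_W)$ is a certificate with probability at least $1-|W|e^{-k/4}$.
\end{lem}
\begin{proof}
Fix $z=(s,a)\in W$ and condition on all blocks drawn at states other than $s$. For $t\in\Gamma\cap[0,1]$, let $\mathcal F_t$ be the set of $v\in\Gamma^\S$ that have $v(s)=t$ and satisfy \eqref{eq:feas} at every other state. This set contains $te_s$ and is closed under coordinatewise maxima, so it has a greatest element $v^t$. The vectors $v^t$ are fixed by the conditioning.

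If $t<t'$, then $v^{t'}-(t'-t)\one\in\mathcal F_t$ because $\gamma\le1$. Hence $v^{t'}\le v^t+(t'-t)\one$, and so
\begin{equation}\label{eq:mono}
t\mapsto q_z(v^t;X)-t\quad\text{is nonincreasing for every block }X.
\end{equation}
Let $\hat t=v_W(s)$. Since $v_W\in\mathcal F_{\hat t}$, we have $v^{\hat t}\ge v_W$. By monotonicity $v^{\hat t}$ then satisfies \eqref{eq:feas} at $s$ as well. Lemma~\ref{lem:greatest} gives $v^{\hat t}=v_W$.

Call $t$ bad if $\P_X(q_z(v^t;X)<t)>1/16$. If bad values exist, let $t_0$ be the least one. By \eqref{eq:c1}, with probability at least $1-e^{-k/4}$, at least $k$ of the blocks at $z$ satisfy $q_z(v^{t_0};X)<t_0$. By \eqref{eq:mono}, we then have $\Qhat_z(v^t)<t$ for all $t\ge t_0$. If $\pi_W(s)=a$, then $\Qhat_z(v^{\hat t})\ge\hat t$, so $\hat t<t_0$ and $\hat t$ is not bad. This is the certificate condition at $s$. A union bound over $z\in W$ completes the proof.
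\end{proof}

\begin{lem}\label{lem:gain}
If $(v,\pi)$ is a certificate and $v\ge\rho^\star-\zeta\one$ with $\zeta\ge0$, then
\[
\rho^\pi\ge\rho^\star-\Big(3\zeta+\frac{2(\H+\T)}{m+1}\Big)\one.
\]
\end{lem}
\begin{proof}
Let $\ell(s)=\min\{v(s'):P_\pi(s,s')>0\}$. For a fresh block at $(s,\pi(s))$, the variables $v(X_i)-\ell(s)$ are nonnegative with mean $(P_\pi v)(s)-\ell(s)$. If this mean is positive, divide by it and apply Lemma~\ref{lem:feige}. With probability at least $1/13$,
\[
\sum_iv(X_i)\le(m+1)(P_\pi v)(s)-\ell(s).
\]
If the mean is zero, this holds almost surely. Since $1/13>1/16$, some block satisfies both this inequality and $q_{s,\pi(s)}(v;X)\ge v(s)$. By \eqref{eq:q},
\begin{equation}\label{eq:key}
(m+1)(v-P_\pi v)\le2r_\pi-v-\ell.
\end{equation}

\emph{The gain at settled states.} Let $s_0$ be settled under $\pi$, let $g=\rho^\star(s_0)$, and let $U$ be the set of states reachable from $s_0$, including $s_0$. The set $U$ is closed, and on it $\rho^\star=g$, $v\ge g-\zeta$ and $\ell\ge g-\zeta$. Let $\mu$ be the stationary distribution of a recurrent class in $U$. Multiplying \eqref{eq:key} by $\mu$ gives $0\le2\mu r_\pi-2(g-\zeta)$. The gain $\rho^\pi(s_0)$ is a convex combination of the numbers $\mu r_\pi$, so
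\begin{equation}\label{eq:s1}
\rho^\pi(s_0)\ge g-\zeta.
\end{equation}

\emph{The value at settled states.} On $U$ we have $P_\pi\rho^\star=\rho^\star$, so \eqref{eq:bell2} gives $r_\pi\le g+h^\star-P_\pi h^\star$ there. Put $f=(m+1)v-2h^\star$. By \eqref{eq:key},
\[
f-P_\pi f\le2g-v-\ell\le g+\zeta-v\qquad\text{on }U.
\]
At a maximizer $s_1$ of $f$ over $U$ the left side is nonnegative, so $v(s_1)\le g+\zeta$. From $f(s_0)\le f(s_1)$ we get $v(s_0)\le g+\zeta+2\H/(m+1)$. With \eqref{eq:s1}, this shows
\begin{equation}\label{eq:s2}
\rho^\pi\ge v-2\zeta-\frac{2\H}{m+1}\qquad\text{at every settled state}.
\end{equation}

\emph{Arbitrary states.} Since $v,\ell\ge0$ and $r_\pi\le\one$, \eqref{eq:key} gives $v-P_\pi v\le\frac2{m+1}\one$. Let $\tau=\tau^\pi$, whose mean is at most $\T$. Optional stopping gives
\[
\E^\pi_sv(S_\tau)\ge v(s)-\frac{2\T}{m+1},\qquad \E^\pi_s\rho^\pi(S_\tau)=\rho^\pi(s).
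\]
Apply \eqref{eq:s2} at $S_\tau$, take expectations, and use $v(s)\ge\rho^\star(s)-\zeta$.
\end{proof}

We next construct the comparison vector. It is used only in the analysis.

\begin{lem}\label{lem:w}
Let $\zeta=6984\sqrt{(1+\H+\Ts)/m}+2\H/m$. There is a deterministic vector $w\ge\rho^\star-\zeta\one$ such that, for each $s$, a fresh block at $z_s$ is low for $w$ with probability at most $1/256$.
\end{lem}
\begin{proof}
In this proof write $P=P_{\pistar}$, $r=r_{\pistar}$, $\kappa=16/\sqrt m$, and $\sigma(f)=\sqrt{P(f^2)-(Pf)^2}$. Each coordinate of $\sigma$ is a seminorm that vanishes on constants. By Chebyshev's inequality, the probability bound follows from
\begin{equation}\label{eq:sub}
w+\xi\one\le\eta r+\gamma Pw-\gamma\kappa\sigma(w).
\end{equation}

Let $M=(I-\gamma P)^{-1}$, so that $\eta M$ is a stochastic matrix. Define
\[
x=M(r-\rho^\star),\qquad u=\rho^\star+\eta x,\qquad b=\gamma\kappa\sigma(u),\qquad y=Mb.
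\]
By \eqref{eq:bell1}, $x=M(I-P)h^\star=h^\star-\eta MPh^\star$, so $\|x\|_\infty\le\H$. Since $P\rho^\star=\rho^\star$, we have $u=\eta r+\gamma Pu$.

\emph{A bound on $y$.} From $\gamma Px=x-(r-\rho^\star)$ and $|r-\rho^\star|\le\one$ we get $(\gamma Px)^2\ge x^2-2\H\one$. Hence
\[
\gamma^2\sigma(x)^2\le\gamma P(x^2)-(\gamma Px)^2\le2\H\one-(I-\gamma P)(x^2).
\]
Multiplying by $\eta M$ and using Jensen's inequality gives $\gamma\eta M\sigma(x)\le\sqrt{2\H}\,\one$.

Under $\pistar$, the process $\rho^\star(S_t)$ is a martingale in $[0,1]$, so its conditional variances have expected sum at most $1/4$. They vanish from time $\tau=\tau^{\pistar}$ on. By Cauchy--Schwarz,
\[
(M\sigma(\rho^\star))(s)\le\E_s^{\pistar}\sum_{t<\tau}\sigma(\rho^\star)(S_t)\le\tfrac12\sqrt{\Ts}.
\]
Since $\sigma(u)\le\sigma(\rho^\star)+\eta\sigma(x)$, we conclude that
\[
0\le y\le\kappa\big(\tfrac12\sqrt{\Ts}+\sqrt{2\H}\big)\one\le\beta\one,\qquad\text{where }\beta=24\sqrt{(1+\H+\Ts)/m}.
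\]

\emph{A concave correction.} Subtracting $y$ from $u$ would pay for $\sigma(u)$ in \eqref{eq:sub}, but not for the fluctuations of $y$ itself. We subtract a concave function of $y$ instead. Let $\psi(t)=3t-t^2/\beta$. On $[0,\beta]$ we have $1\le\psi'\le3$ and $0=\psi(0)\le\psi\le2\beta$. Since $y=b+\gamma Py$,
\[
\psi(y)\ge b+\psi(\gamma Py)\ge b+\gamma\psi(Py)=b+\gamma P\psi(y)+\gamma\sigma(y)^2/\beta.
\]
As $\psi$ is $3$-Lipschitz,
\[
\kappa\sigma(\psi(y))\le3\kappa\sigma(y)\le\sigma(y)^2/\beta+\tfrac94\kappa^2\beta\one.
\]
Using $\frac94\gamma\kappa^2=288\eta$, the last two displays give
\begin{equation}\label{eq:psi}
b+\gamma P\psi(y)+\gamma\kappa\sigma(\psi(y))\le\psi(y)+288\eta\beta\one.
\end{equation}
Set $c=288\beta+\xi/\eta$ and $w=u-\psi(y)-c\one$. By the triangle inequality for $\sigma$ and \eqref{eq:psi},
\begin{align*}
\eta r+\gamma Pw-\gamma\kappa\sigma(w)
&\ge u-\gamma P\psi(y)-\gamma c\one-b-\gamma\kappa\sigma(\psi(y))\\
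&\ge u-\psi(y)-(288\eta\beta+\gamma c)\one=w+\xi\one.
\end{align*}
This is \eqref{eq:sub}. Finally $\xi/\eta\le\beta$, so $w\ge\rho^\star-(\eta\H+291\beta)\one\ge\rho^\star-\zeta\one$.
\end{proof}

From now on $w$ denotes this vector.

\begin{lem}\label{lem:compare}
\begin{enumerate}
\item[(a)] If $(v,\pi)$ is a certificate and $v\ge w$, then $\rho^\star-\rho^\pi\le\err(m)\one$.
\item[(b)] If $v\ge w$ fails, there is a state $s$ such that every block at $z_s$ that is low for $v$ is also low for $w$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We may assume $\H\le m$, since otherwise $\err(m)>1$. Lemmas~\ref{lem:gain} and~\ref{lem:w} bound the error by $20952\sqrt{(1+\H+\Ts)/m}+8\H/m+2\T/m$, and $\H/m\le\sqrt{\H/m}$.

(b) Let $s$ maximize $w-v$, with maximum $c>0$. Then $v\ge w-c\one$ and $v(s)=w(s)-c$. For every block $X$ at $z_s$,
\[
q_{z_s}(v;X)-v(s)\ge q_{z_s}(w;X)-\gamma c-w(s)+c\ge q_{z_s}(w;X)-w(s).\qedhere
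\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

By Lemmas~\ref{lem:sound} and~\ref{lem:w} and \eqref{eq:c3}, the following hold except with probability $SAe^{-k/4}+Se^{-k}\le\delta$: the output is a certificate, and each $z_s$ has fewer than $k$ blocks that are low for $w$. By Lemma~\ref{lem:greatest}, each $z_s$ has at least $k$ blocks that are low for $v_W$. Lemma~\ref{lem:compare}(b) therefore forces $v_W\ge w$, and Lemma~\ref{lem:compare}(a) gives the error bound. The sample size statement follows because
\begin{equation}\label{eq:m}
\err(m)\le\varepsilon\quad\text{whenever}\quad m\ge42000^2\,\frac{1+\H+\Ts}{\varepsilon^2}+\frac{4\T}{\varepsilon}.
\end{equation}
\qed

\section{Proofs for adaptive sampling}\label{app:adaptive}

We analyze the loop of Algorithm~\ref{alg:adaptive} without the budget cap, and then show that the cap is rarely reached. For the analysis, generate all randomness in advance: the sets $R_i$, the screening streams, and $32k$ \emph{planning blocks} for every pair in every round. The algorithm pays only for the blocks it reads.

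\subsection{Technical lemmas}

A pair is \emph{screened} in round $i$ if it is not in $W_i$. A screened pair is \emph{promising} in that round if a fresh block at it is low for $v_i$ with probability at most $1/64$. The first lemma uses the counting argument of \cite{Clarkson95,GW01}.

\begin{lem}\label{lem:promising}
In each round, the expected number of promising pairs is at most $2S\sqrt A$.
\end{lem}
\begin{proof}
Condition on $G=G_{i-1}$ and on the planning blocks of all pairs for round $i$. This fixes $v_W$ for every $W\supseteq G$. For $z\notin G$, let $D_z$ be the event $v_{W_i\cup\{z\}}\ne v_{W_i\setminus\{z\}}$. It is independent of the event $z\in R_i$.

Suppose $z\in R_i\setminus G$ is not one of the $S$ pairs $(s,\pi_i(s))$. Then $v_i$ remains feasible when $z$ is deleted, so $D_z$ fails by Lemma~\ref{lem:greatest}. Hence
\[
A^{-1/2}\sum_{z\notin G}\P(D_z)=\sum_{z\notin G}\P(D_z,\ z\in R_i)\le S.
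\]
Call $z=(s,a)\notin W_i$ a violator if fewer than $k$ of its planning blocks for round $i$ are low for $v_i$. In that case $v_i+\xi e_s$ is feasible for $W_i\cup\{z\}$, so $D_z$ holds. Thus the expected number of violators is at most $S\sqrt A$.

Now condition instead on $W_i$ and the round-$i$ planning blocks of the pairs in $W_i$. This fixes $v_i$ and the promising pairs, and leaves the other planning blocks of the round fresh. A promising pair has at most $k/2$ low blocks in expectation. By Markov's inequality it is a violator with probability at least $1/2$. The claim follows.
\end{proof}

The second lemma justifies reusing screening blocks across rounds.

\begin{lem}\label{lem:reuse}
For $k_0\le j\le k$, let $F_{z,j}$ be the event that, in some round $i$, the pair $z$ is screened, is not promising, and has fewer than $j$ blocks low for $v_i$ among its first $128j$ screening blocks. Then $\P(F_{z,j})\le(S+1)e^{-j/4}$.
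\end{lem}
\begin{proof}
Consider a modified run with the same randomness in which $z$ is declared to fail every screen. Its vectors $v_1',\dots,v_{S+1}'$ are independent of the screening stream of $z$. If $z$ is screened in round $i$ of the true run, then it has passed no earlier screen, so $v_i=v_i'$.

Thus $F_{z,j}$ implies that, for some $i$, a fresh block at $z$ is low for $v_i'$ with probability above $1/64$, while fewer than $j$ of the first $128j$ screening blocks are. Condition on the modified run and apply \eqref{eq:c1} to each $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

If $A<(S/\delta)^8$, then $\lceil4\log(2SA/\delta)\rceil\le6k_0$. The algorithm reads at most $192k_0SA$ blocks, which is within budget, and Theorem~\ref{thm:uniform} gives the error bound. Assume now that $A\ge(S/\delta)^8$. We use $S+1\le2S$ throughout, and the bounds $e^{-k_0/6}\le\delta/(28S)$ and $e^{-k/6}\le\delta/(28S^2A)$.

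\medskip\noindent\emph{Accuracy.} Consider the following events.
\begin{enumerate}
\item[(i)] Every $(v_i,\pi_i)$ is a certificate.
\item[(ii)] In every round, each $z_s$ has fewer than $k$ planning blocks low for $w$.
\item[(iii)] Each $z_s$ would pass the screen at $w$.
\end{enumerate}
The planning blocks of round $i$ are independent of $W_i$. By Lemmas~\ref{lem:sound} and~\ref{lem:w} and \eqref{eq:c3}, (i) or (ii) fails with probability at most $4S^2Ae^{-k/4}\le\delta/7$. By \eqref{eq:c2}, (iii) fails with probability at most $S\sum_{j\ge k_0}e^{-j/6}\le7Se^{-k_0/6}\le\delta/4$.

Suppose all three hold and $v_i\ge w$ fails. Take $s$ from Lemma~\ref{lem:compare}(b). By (ii), fewer than $k$ planning blocks at $z_s$ are low for $v_i$, so $z_s\notin W_i$ by Lemma~\ref{lem:greatest}. By (iii), $z_s$ passes the screen at $v_i$, and it belongs to all later working sets. There are only $S$ pairs $z_s$, so $v_i\ge w$ in at least one of the $S+1$ rounds.

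Let $v=\max_iv_i$, so that $v\ge w$. At each state $s$ we have $v(s)=v_{i(s)}(s)$ and $q_{s,\pihat(s)}(v;X)\ge q_{s,\pihat(s)}(v_{i(s)};X)$. Hence $(v,\pihat)$ is a certificate by (i). Lemma~\ref{lem:compare}(a) bounds its error by $\err(m)$.

\medskip\noindent\emph{Cost.} Let $Y$ be the number of pairs that are promising in at least one round. Each of them uses at most $128k$ screening blocks. Any other pair $z$ uses at most $128(k_0+\sum_j\ind[F_{z,j}])$ screening blocks, and it passes a screen only if $F_{z,k}$ occurs. So every working set has size at most
\[
K=S+\sum_i|R_i|+Y+\sum_z\ind[F_{z,k}],
\]
and the total number of blocks read is at most $128k_0SA+Z$, where
\[
Z=128\sum_{z,j}\ind[F_{z,j}]+128kY+32k(S+1)K.
\]
Lemma~\ref{lem:promising} gives $\E Y\le4S^2\sqrt A$. Lemma~\ref{lem:reuse} gives $\sum_z\P(F_{z,k})\le1$ and $\sum_{z,j}\P(F_{z,j})\le10S^2Ae^{-k_0/4}$. Also $\E\sum_i|R_i|\le2S^2\sqrt A$. Hence $\E K\le8S^2\sqrt A$ and
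\[
\E Z\le46\,\delta SA+1024\,kS^3\sqrt A.
\]
Since $k_0\ge20$, $S\le A$ and $\log A\le\frac32A^{1/4}$, we have $k\le k_0+12\log A+1\le2k_0A^{1/4}$. Moreover $S^2A^{-1/4}\le\delta$. It follows that $\E Z\le2051\,\delta k_0SA$. By Markov's inequality, with probability at least $1-\delta/2$ the run reads at most $4230k_0SA$ blocks and does not reach the cap.

The total failure probability is at most $\delta/7+\delta/4+\delta/2<\delta$. The sample size statement follows from \eqref{eq:m}. \qed

\section{Proofs of the lower bounds}

Let $\kl(p,p')$ be the relative entropy between Bernoulli laws. We use the elementary bounds
\[
p\log(1/p')-\log2\le\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\]
Suppose two MDPs have the same rewards and differ only on a set $\mathcal Z$ of pairs, where $\mathrm{KL}(P_z\|P'_z)\le D$. Let $\P,\P'$ be the laws of a run of the algorithm in the two MDPs, and let $N_{\mathcal Z}$ count its queries in $\mathcal Z$. The chain rule and data processing give $\kl(\P(E),\P'(E))\le D\,\E N_{\mathcal Z}$ for every event $E$ determined by the run. For adaptive algorithms we apply this only to mutually absolutely continuous laws, where it is \cite[Lemma 1]{KCG16}. Consequently,
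\begin{equation}\label{eq:com}
\P(E)\ge\tfrac12\quad\Longrightarrow\quad\P'(E)\ge\tfrac14\exp(-2D\,\E N_{\mathcal Z}).
\end{equation}
Throughout this appendix $\lambda=20\varepsilon\le1/4$.

\subsection{Hard instances}

Each instance consists of $d=\lfloor S/4\rfloor$ disjoint components. Unused states are absorbing with reward $0$. Each component has one decision state $x$, and at every other state all actions coincide. An instance is indexed by $\omega\in\{1,\dots,A\}^d$. In component $i$, action $1$ is the \emph{default}, action $\omega_i$ is \emph{good} if $\omega_i\ne1$, and the other actions are \emph{poor}. In each family below, the rewards do not depend on $\omega$, and $\omega_i$ is the unique optimal action at the $i$th decision state.

\medskip\noindent\textbf{Family I~~}
A component has states $x$ and $y$ with rewards $0$ and $1$. Let $p=1/(2H)$. From $y$ the chain moves to $x$ with probability $p$. From $x$ it moves to $y$ with probability $p(1+t)$, where $t=0,\lambda,2\lambda$ for poor, default and good actions respectively. Otherwise it stays put.

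All states are recurrent, so $\B=\Ts=0$. A randomized policy acts through its mean value of $t$. Its gain is $(1+t)/(2+t)$, and its bias is
\[
h(y)=\frac1{p(2+t)^2},\qquad h(x)=-\frac{1+t}{p(2+t)^2}.
\]
Both entries are at most $H/2$ in absolute value, so $\H\le H$. The gain has slope at least $1/9$ in $t$. A policy that gives $\omega_i$ probability at most $1/2$ therefore loses at least $\lambda/18>\varepsilon$. The relative entropy between the good and poor laws, in either order, is at most $D_{\rm I}=8\lambda^2/H$.

\medskip\noindent\textbf{Families II and III~~}
Set $(g,L)=(3/4,T)$ in Family II and $(g,L)=(1,B)$ in Family III. A component consists of $x$ and three absorbing states with rewards $1$, $0$ and $g-\lambda$. The default action earns $g-\lambda$ and moves to the last of these. Every other action earns $g$ and leaves $x$ with probability $1/L$. On leaving, it goes to the reward-$1$ state with probability $g$ if it is good and $g-2\lambda$ if it is poor, and otherwise to the reward-$0$ state.

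Poor, default and good actions have gains $g-2\lambda$, $g-\lambda$ and $g$. The optimal action earns exactly its gain, so $h^\star=0$. Also $\B=L$, which gives $\Ts\le T$ in Family II. In Family III the optimal action reaches only states with the same optimal gain as $x$, so $\Ts=0$.

The gain of a randomized policy is the average of the action gains under the law of the action that leaves $x$. For a given policy this law does not depend on $\omega$. If it gives $\omega_i$ probability at most $1/2$, the policy loses at least $\lambda/2>\varepsilon$.

In Family II the relative entropy between the good and poor laws, in either order, is at most $D_{\rm II}=22\lambda^2/T$. In Family III,
\[
\mathrm{KL}(\text{good}\,\|\,\text{poor})=\frac1B\log\frac1{1-2\lambda}\le D_{\rm III}=\frac{4\lambda}B,
\]
and the total variation distance between the two laws is $2\lambda/B$.

\subsection{Proofs of Theorems~\ref{thm:lower-uniform} and~\ref{thm:lower-adaptive}}

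All three families lie in $\mathfrak M(H,T,B)$. Within a family, no policy is $\varepsilon$-optimal for two different indices. Let $E_\omega$ be the event that the output is $\varepsilon$-optimal for index $\omega$. These events are disjoint, and $\P_\omega(E_\omega)\ge1-\delta$. Let $\omega^0=(1,\dots,1)$ and $J=d(A-1)\ge SA/16$. Changing a coordinate from $1$ to another action changes the law of exactly one pair, from poor to good.

We also use the following observation. If $M\ge1$ and $M'\le16M$, then $M/(4\delta)\ge2$, and so
\begin{equation}\label{eq:log}
\log\frac M{4\delta}\ge\frac17\log\frac{M'}\delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower-uniform}]
Fix a family, with constant $D$. Among the $J$ indices that differ from $\omega^0$ in one coordinate, some $\omega$ has $\P_{\omega^0}(E_\omega)\le\delta/J$. Applying \eqref{eq:com} with $\P=\P_\omega$ and $\P'=\P_{\omega^0}$ gives $\frac14e^{-2Dn}\le\delta/J$. By \eqref{eq:log},
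\[
n\ge\frac1{14D}\log\frac{SA}{\delta}.
\]
Average this bound over the three families.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-adaptive}]
First take Family I or II, with constant $D$, and let $j=\lceil d/2\rceil\ge S/16$. Draw $\omega$ uniformly among the indices with exactly $j-1$ coordinates different from $1$. Form $\omega'$ by changing a uniformly chosen coordinate equal to $1$ into a uniformly chosen other action. Let $z$ be the pair whose law changes, and let $N_z$ count the queries at $z$.

Given $\omega$, the pair $z$ is uniform over $(d-j+1)(A-1)\ge J/2$ pairs. So the mean of $\E_\omega N_z$ over our random choices is at most $2N/J$. Given $\omega'$, the index $\omega$ is uniform over $j$ indices, all different from $\omega'$. So the mean of $\P_{\omega'}(E_\omega)$ is at most $\delta/j$. By \eqref{eq:com} and Jensen's inequality,
\[
\frac\delta j\ge\frac14\exp\Big(-\frac{4DN}J\Big).
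\]
With \eqref{eq:log}, this gives $N\ge\frac J{28D}\log\frac S\delta$.

Now take Family III. One of the $J$ poor pairs $z$ of $\omega^0$ has $\E_{\omega^0}N_z\le N/J$. The event $E=E_{\omega^0}\cap\{N_z\le4N/J\}$ then has probability at least $5/8$ under $\omega^0$. Let $\omega$ be the index obtained by making $z$ good. The event $E$ is determined by the first $\lfloor4N/J\rfloor$ samples at $z$, the samples at other pairs, and the algorithm's own randomness. Coupling these under the two instances gives
\[
\frac18\ge\P_\omega(E)\ge\frac58-\frac{4N}J\cdot\frac{2\lambda}B.
\]
Thus $N\ge JB/(16\lambda)$. Averaging the three bounds on $N$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:drop}}

Take states $o$ and $x$, both with reward $1/2$, and three absorbing states with rewards $0$, $1/2$ and $1$. At $o$, the first action moves to the absorbing state with reward $1/2$ and the second moves to $x$. At $x$, both actions leave with probability $\lambda$. On leaving, the chain goes to the reward-$1$ state with probability $1/2\pm\lambda$ and otherwise to the reward-$0$ state. The sign distinguishes the two MDPs.

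With the plus sign, $h^\star(x)=-1$ and $h^\star(o)=-1-\lambda$. With the minus sign, $h^\star(x)=1$ and $h^\star(o)=0$. The bias vanishes elsewhere, so $\H\le2$. The only gain-dropping pair is the suboptimal action at $o$, and $o$ is never revisited, so $\T_{\rm drop}=1$.

An $\varepsilon$-optimal policy gives the optimal action at $o$ probability above $1/2$, and this action differs between the two MDPs. Their laws differ only at $x$, with relative entropy at most $22\lambda^3$. Let $N$ be the expected number of samples under the plus sign. Then \eqref{eq:com} gives $\frac18\ge\frac14e^{-44\lambda^3N}$, so $N\ge(\log2)/(44\lambda^3)$. \qed

\end{document}
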